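\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\ID}{\mathcal{ID}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ind}{\operatorname{Ind}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Notation}[Theorem]{Notation}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\title[Cumulant bounds beyond finitely supported L\'evy measures]{Cumulant bounds for freely infinitely divisible tuples beyond finitely supported L\'evy measures}
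\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Jaramillo and Vazquez-Becerra bounded the Wasserstein distance between certain infinitely divisible laws on the line by the square root of the difference between finitely many cumulants, when the target has a finitely supported L\'evy measure. We study this inequality for freely infinitely divisible tuples of bounded tracial variables. It holds, with the optimal exponent $1/2$, whenever the jumps of the target generate a finite-dimensional algebra. Our main result is that it also holds for some targets whose jumps generate the hyperfinite II$_1$ factor $\Rc$, already in two variables. A Connes-embeddable algebra has a generating tuple of jumps, containing $1$, for which the inequality holds at every rate, covariance and drift if and only if it is a finite sum of matrix algebras and copies of $\Rc$. For an arbitrary jump law on $[0,1]$, auxiliary variables give a logarithmic bound on the original coordinates, and no better rate holds for all such laws.

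\section{Introduction}

Among infinitely divisible distributions, a few cumulants can decide convergence. Arizmendi \cite{Ar} proved this for limits with a finitely supported L\'evy measure, and Arizmendi and Jaramillo \cite{AJ} gave rates for Gaussian and semicircular limits. Jaramillo and Vazquez-Becerra then found a rate for limits with jumps. We recall the free case of their theorem. Here $g_{\sigma^2}$ is a semicircle law and $\pi_\eta$ is the centered free compound Poisson law with finite L\'evy measure $\eta$.

\begin{Theorem}[{\cite[Theorem 1.9]{JV}}]\label{thm:JV}
Let $\mu=g_{\sigma^2}\boxplus\pi_\eta\boxplus\delta_a$ and $\nu=g_{\zeta^2}\boxplus\pi_\Delta\boxplus\delta_b$, where $\zeta^2\le\sigma^2$ and $\Delta$ is supported on $m$ non-zero points. If $\Ec=\sum_{n\le 2m+4}|\kappa_n[\mu]-\kappa_n[\nu]|\le1$, then $\W_1(\mu,\nu)\le C(\Delta,m_2[\mu])\,\Ec^{1/2}$.
\end{Theorem}

Which targets admit such a bound? On the line, finite support is necessary (Lemma \ref{lem:center}). But on the line the distance $\W_1$ of Biane and Voiculescu \cite{BV} is the classical one. Its proper setting is that of non-commuting tuples, and there the answer is different.

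A \emph{tracial space} $(M,\tau)$ is a von Neumann algebra with a faithful normal tracial state. Unless we say otherwise, a \emph{tuple} $x=(x_1,\dots,x_d)$ consists of self-adjoint elements of such a space. Its \emph{distribution} is the functional $P\mapsto\tau(P(x))$ on non-commutative polynomials in $X_1,\dots,X_d$. Put $\norm{x}=\max_i\norm{x_i}$ and $\norm{x}_p=(\sum_i\norm{x_i}_p^p)^{1/p}$. The \emph{free Wasserstein distance} $\W_p(\mu,\nu)$ is the infimum of $\norm{x-y}_p$ over tuples in a common tracial space with distributions $\mu$ and $\nu$. We also write it as $\W_p(x,y)$.

For tuples, even the convergence of all moments need not imply convergence in this distance. Recall that a distribution is \emph{Connes-embeddable} if it is a limit in moments of uniformly bounded matrix tuples.

\begin{Theorem}[{\cite[Proposition 1.7]{GJNS}}]\label{thm:GJNS}
A Connes-embeddable tuple is a $\W_2$-limit of uniformly bounded tuples in finite-dimensional algebras if and only if it generates a hyperfinite von Neumann algebra.
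\end{Theorem}

\begin{Notation}
Let $\ID_d$ be the set of distributions of $d$-tuples that have free convolution roots of every order. Each $\mu\in\ID_d$ has a \emph{L\'evy triple} $(a,\Sigma,x)$; see Section \ref{sec:ID}. Here $a\in\R^d$, the matrix $\Sigma$ is real and positive semidefinite, and $x$ is a self-adjoint tuple in a semifinite von Neumann algebra $(\mathcal M,\Tr)$ with $\Tr(x_i^2)<\infty$. The free cumulants of $\mu$, indexed by monomials, are
\begin{equation}\label{eq:LK}
\kappa_\mu(X_i)=a_i,\qquad \kappa_\mu(X_iX_j)=\Sigma_{ij}+\Tr(x_ix_j),\qquad \kappa_\mu(w)=\Tr(w(x))\quad(\deg w\ge3).
\end{equation}
We write $\mu=g_\Sigma\boxplus\pi_x\boxplus\delta_a$. The \emph{jumps} $x$ play the role of the L\'evy measure. When $\Tr=\lambda\tau$ for a tracial state $\tau$, we write $\pi_{\lambda,x}$ and call $\lambda$ the \emph{rate}. Finally, put
\[
\Ec_K(\mu,\nu)=\sum_{1\le\deg w\le K}|\kappa_\mu(w)-\kappa_\nu(w)|.
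\]
\end{Notation}

\begin{Definition}
A distribution $\nu\in\ID_d$ satisfies the \emph{square-root bound} if there are $K$ and $C$ such that
\begin{equation}\label{eq:main}
\W_2(\mu,\nu)\le C\,\Ec_K(\mu,\nu)^{1/2}\qquad\text{for all }\mu\in\ID_d\text{ with }\Ec_K(\mu,\nu)\le1 .
\end{equation}
\end{Definition}

The constants may not depend on $\mu$, not even on its norm. Our main result is the following.

\begin{Theorem}\label{thm:main}
\begin{enumerate}[(a)]
\item For every $d\ge2$ there is a $d$-tuple $x$ generating the hyperfinite II$_1$ factor $\Rc$ such that $g_\Sigma\boxplus\pi_{\lambda,x}\boxplus\delta_a$ satisfies the square-root bound for all $\lambda>0$, $\Sigma$ and $a$. Such tuples are $\W_2$-dense among the $d$-tuples that generate hyperfinite algebras.
\item For a Connes-embeddable tracial space $(M,\tau)$, the following are equivalent.
\begin{enumerate}[(i)]
\item $M$ is generated by a tuple $x$ with $x_1=1$ such that $g_\Sigma\boxplus\pi_{\lambda,x}\boxplus\delta_a$ satisfies the square-root bound for all $\lambda>0$, $\Sigma$ and $a$.
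\item $M$ is a finite direct sum of matrix algebras and copies of $\Rc$.
\end{enumerate}
\end{enumerate}
\end{Theorem}

The exponent $1/2$ cannot be improved for any target (Remark \ref{rem:sharp}). A coordinate of a target satisfying \eqref{eq:main} can have an absolutely continuous L\'evy measure (Example \ref{ex:arcsine}). The proof rests on the following substitute for an atom of the L\'evy measure.

\begin{Definition}\label{def:stable}
Let $x$ be a tuple and $\Ac$ the unital $*$-algebra it generates. We call $x$ \emph{stable} if:
\begin{enumerate}
\item[(S1)] for some $L>0$, the element $L^2-\sum_ix_i^2$ is a finite sum of elements $b^*b$ with $b\in\Ac$;
\item[(S2)] there is a finite set $\mathcal P$ of polynomials vanishing at $x$, and for each $L'$ a constant $C$, such that $\W_2(y,x)\le C\max_{P\in\mathcal P}\norm{P(y)}_2$ for every tuple $y$ with $\norm y\le L'$ in every tracial space.
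\end{enumerate}
\end{Definition}

\begin{Theorem}\label{thm:R}
The factor $\Rc$ is generated by a stable tuple.
\end{Theorem}

\begin{Theorem}\label{thm:transfer}
Let $x^{(1)},\dots,x^{(m)}$ be stable $d$-tuples in tracial spaces $(M_j,\tau_j)$, let $\lambda_j>0$, and let $x=\bigoplus_jx^{(j)}$ in $\bigoplus_j(M_j,\lambda_j\tau_j)$. Assume that the unit of each $M_j$ is the value at $x$ of a polynomial without constant term. Then $g_\Sigma\boxplus\pi_x\boxplus\delta_a$ satisfies the square-root bound for all $\Sigma$ and $a$. In particular, so does every $\nu\in\ID_d$ whose jumps generate a finite-dimensional algebra.
\end{Theorem}

For $d=1$ and compactly supported $\mu$, this recovers the rate in Theorem \ref{thm:JV}, with $\W_2$ in place of $\W_1$ and with no condition on the variances or on the mass of $\eta$. We do not compute $K$ or $C$.

Not every jump law on the line can occur in a square-root bound of the kind in Theorem \ref{thm:main}(b). The next theorem gives the best rate that is available for all of them. Write $\mu'$ for the distribution of the first two coordinates of $\mu$.

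\begin{Theorem}\label{thm:log}
\begin{enumerate}[(a)]
\item There are integers $d$ and $K$ with the following property. For every probability measure $\eta$ on $[0,1]$ there is a $d$-tuple $x$ in $\Rc$, with $x_1=1$ and $x_2$ of law $\eta$, such that each $\nu=g_\Sigma\boxplus\pi_{\lambda,x}\boxplus\delta_a$ satisfies
\[
\W_1(\mu',\nu')\le \frac{C_\nu}{\log(1/\Ec_K(\mu,\nu))}\qquad\text{for all }\mu\in\ID_d\text{ with }\Ec_K(\mu,\nu)\le\tfrac12 .
\]
\item Part (a) fails if $1/\log(1/\varepsilon)$ is replaced by a non-decreasing function $\omega(\varepsilon)=o(1/\log(1/\varepsilon))$, even if $d$ and $K$ may depend on $\eta$.
\end{enumerate}
\end{Theorem}

The closest quantitative results for tuples are those of C\'ebron \cite{Ce} and C\'ebron, Fathi and Mai \cite{CFM}, which concern semicircular targets and which we use. It is classical that finitely many equations can determine a trace on an infinite-dimensional algebra, as the irrational rotation algebras show. Related rigidity is studied under the name of self-testing \cite{MPS,CZ}. The point of Theorem \ref{thm:R} is that the error in (S2) is linear. We know of no earlier infinite-dimensional example that combines a unique trace with a linear error. For stability rates of group relations, see \cite{BM}.

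Several ideas below are borrowed. Uniform spectral gaps from property (T) go back to Margulis \cite{Ma}, and their use to conjugate nearby representations goes back to Connes \cite{Co}. Solving a distributional equation by a Wasserstein contraction is R\"osler's method \cite{Ro}. A tower of expanders forced by local rules appears for graphs in \cite{AKP}. Theorem \ref{thm:log} stores a measure in the digits of one parameter, in the spirit of the universality theorem for graph limits in \cite{CKM}.

Section \ref{sec:prelim} contains preliminaries, and Section \ref{sec:W} contains estimates for the free Wasserstein distance. Sections \ref{sec:R} to \ref{sec:log} prove Theorems \ref{thm:R}, \ref{thm:transfer}, \ref{thm:main} and \ref{thm:log}, in that order.

\section{Preliminaries}\label{sec:prelim}

\subsection{Non-commutative probability}
We use the following standard facts.
\begin{enumerate}
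\item[(F1)] Every tracial space embeds in a II$_1$ factor. Two tracial spaces with a common subalgebra embed compatibly in their amalgamated free product.
\item[(F2)] Two trace-preserving embeddings of a countable direct sum of matrix algebras into a II$_1$ factor are unitarily conjugate.
\item[(F3)] Polynomials are $\norm\cdot_2$-Lipschitz on norm-bounded sets. If $A,B$ are self-adjoint and $F$ is Lipschitz, then $\norm{F(A)c-cF(B)}_2\le\operatorname{Lip}(F)\norm{Ac-cB}_2$.
\item[(F4)] The \emph{rank} of an element, meaning the trace of its support, is subadditive and does not increase under multiplication. For self-adjoint $A,B\in L^2(\Tr)$ and $t>0$, the traces of $1_{(t,\infty)}(A)$ and $1_{(t,\infty)}(B)$ differ by at most the rank of $A-B$. Projections of finite trace satisfy $|\Tr p-\Tr q|\le\norm{p-q}_2^2$.
\end{enumerate}

From now on, ``within $\delta$'' refers to the norm $\norm\cdot_2$. The next lemma is also standard. We prove it because the powers of $\delta$ matter.

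\begin{Lemma}\label{lem:round}
Let $(N,\tau)$ be a II$_1$ factor.
\begin{enumerate}[(a)]
\item Let $p,q$ be projections and $v=qvp$, with $v^*v$ and $vv^*$ within $\delta$ of $p$ and $q$. Then $|\tau(p)-\tau(q)|\le\delta^2$. If $\tau(p)=\tau(q)$, then $v$ is within $2\delta$ of a partial isometry from $p$ onto $q$.
\item Let $B$ be a finite-dimensional $C^*$-algebra. Elements of norm at most $L$ that satisfy the relations of the matrix units of $B$ within $\delta$, including that the diagonal sums to $1$, are within $O(\delta)$ of elements that satisfy them exactly. The traces of the diagonal units can then be moved to any admissible values at distance $O(\delta^2)$, at a further cost $O(\delta)$. The constants do not depend on $N$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) In the polar decomposition $v=w|v|$ we have $\norm{v-w}_2\le\norm{|v|-p}_2\le\delta$. The operator $v^*v-p$ equals $-1$ on $p-w^*w$, so this projection has trace at most $\delta^2$. The same holds for $q-ww^*$. If the two traces are equal, add to $w$ a partial isometry between these projections.

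(b) Let $p_1,\dots,p_k$ be the diagonal elements and let $h$ be the real part of $\sum_jjp_j$. Since $\norm{\prod_j(h-j)}_2=O(\delta)$, rounding $h$ to the nearest point of $\{1,\dots,k\}$ moves it by $O(\delta)$. By Lagrange interpolation, the spectral projections of the rounded operator are within $O(\delta)$ of the $p_j$. In each block, compress the first column between these projections and take polar parts as in (a). Restrict them to the intersection of their initial spaces. This gives exact matrix units whose diagonal misses a projection of trace $O(\delta^2)$. Cut them down by a further trace $O(\delta^2)$ if necessary, and fill the complement with matrix units of the required traces.
\end{proof}

\subsection{Infinitely divisible distributions}\label{sec:ID}
Formula \eqref{eq:LK} is the tracial form of the free L\'evy--Khintchine representation; see \cite{GSS} and \cite[Lecture 13]{NS}. We recall the argument. Extend $\kappa_\mu$ linearly to the algebra $\mathfrak A$ of polynomials without constant term. It is tracial and satisfies $|\kappa_\mu(w)|\le C^{\deg w}$. If $\mu_n$ is the $n$-th root of $\mu$, then $\kappa_\mu(P^*P)=\lim_n n\mu_n(P^*P)\ge0$. Let $H$ be the Hilbert space of the form $\kappa_\mu(Q^*P)$. By the iterated Cauchy--Schwarz inequality, left and right multiplications are bounded on $H$.

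The span $\mathfrak A^2$ of the monomials of degree at least two gives a Hilbert algebra, with closure $H_0\subset H$. Let $(\mathcal M,\Tr)$ be its left von Neumann algebra with the canonical trace. We call it the \emph{L\'evy algebra} of $\mu$. Multiplications vanish on $H_0^\perp$. Hence the projection $\xi_i$ of $X_i$ onto $H_0$ is a bounded vector, whose operator $x_i$ is left multiplication by $X_i$. Then \eqref{eq:LK} holds, with $\Sigma$ the Gram matrix of the vectors $X_i-\xi_i$.

Conversely, given $(\mathcal M,\Tr)$ and a self-adjoint $b\in\mathcal M\cap L^2$, let $J(b)$ be the sum of the creation, annihilation and gauge operators of $b$ on the full Fock space over $L^2(\mathcal M)$. The map $J$ is linear and its values are centered. Their cumulants of order $n\ge2$ are $\Tr(b_1\cdots b_n)$, so they generate a tracial space, and $J(x)$ has distribution $\pi_x$. Note that $\pi_{x\oplus y}=\pi_x\boxplus\pi_y$.

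\section{Free Wasserstein distance}\label{sec:W}

The distance $\W_p$ satisfies the triangle inequality, and in one variable it is the classical distance \cite{BV}. Taking the free product of two couplings shows that it is subadditive under $\boxplus$. We use these facts without further mention. The first lemma extends \cite[Lemma 3.4]{JV} to tuples in the free case.

\begin{Lemma}\label{lem:poisson}
For jumps $x,y$ in the same algebra, $\W_2(\pi_x,\pi_y)\le\norm{x-y}_2$ and $\W_1(\pi_x,\pi_y)\le2\norm{x-y}_1$. For tuples in tracial spaces,
\[
\W_2(\pi_{\lambda,x},\pi_{\lambda',y})\le\lambda^{1/2}\,\W_2(x,y)+|\lambda-\lambda'|^{1/2}\norm y_2 .
\]
\end{Lemma}

\begin{proof}
We have $\norm{J(b)}_2=\norm b_2$. If $b\ge0$ is integrable, then $J(b)+\Tr(b)$ is positive with mean $\Tr(b)$, so $\norm{J(b)}_1\le2\norm b_1$. Split a general $b$ into its positive and negative parts. For the last bound, use $\pi_{s+t,y}=\pi_{s,y}\boxplus\pi_{t,y}$.
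\end{proof}

\begin{Lemma}\label{lem:fourth}
If $\mu\in\ID_d$ is centered with covariance $I$, then $\W_2(\mu,g_I)^2\le C_d\max_i\kappa_\mu(X_i^4)$.
\end{Lemma}

\begin{proof}
Let $y$ be a centered tuple with covariance $I$. By \cite[Theorem 1.3]{CFM} and \cite[Section 2.5]{Ce}, the normalized sum of $k$ free copies of $y$ has squared distance at most $C_d(1+\max_i\tau(y_i^4))/k$ from $g_I$. Take for $y$ the $k$-th root of $\mu$, dilated by $\sqrt k$. The sum has distribution $\mu$, and $\tau(y_i^4)=2+k\kappa_\mu(X_i^4)$. Let $k\to\infty$.
\end{proof}

At a small rate, the jumps can be recovered from the Poisson variables. For a tuple $x$, let $\nu_x=\pi_{1/4,x}\boxplus\delta_{\tau(x)/4}$, and let $x^\flat=x\oplus0$ with weights $1/4$ and $3/4$.

\begin{Lemma}\label{lem:recover}
If $x_1=y_1=1$ and $\norm x,\norm y\le L$, then $\W_p(x^\flat,y^\flat)\le C_{d,L}\,\W_p(\nu_x,\nu_y)$ for $p=1,2$.
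\end{Lemma}

\begin{proof}
Let $s$ be a standard semicircular variable that is free from $x^\flat$. The tuple $Y_i=sx_i^\flat s$ has distribution $\nu_x$ \cite[Lecture 12]{NS}. Write $sx_1^\flat=wb$ in polar form. The variable $Y_1=wb^2w^*$ is free Poisson of rate $1/4$. Hence $w^*w=x_1^\flat$, and in this corner $b$ has spectrum $[1/2,3/2]$. Take a smooth compactly supported $F$ with $F(0)=0$ and $F(t)=t^{-1/2}$ on $[1/4,9/4]$. Then $F(Y_1)Y_iF(Y_1)=wx_i^\flat w^*$, and this tuple has the distribution of $x^\flat$. By Fourier inversion of $F$, the map $Y\mapsto F(Y_1)YF(Y_1)$ is $\norm\cdot_p$-Lipschitz on bounded sets. Apply it to a coupling.
\end{proof}

\section{Proof of Theorem \ref{thm:R}}\label{sec:R}

We write equations saying that a tuple of unitaries $u$ is conjugate, after amplification, to a tuple $\Psi(u)$. The map $\Psi$ is a contraction for $\W_2$, which lets us correct $u$ with a linear error. Its fixed point is a representation of a group with property (T), which lets us correct the conjugating operator with a linear error.

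\medskip\noindent\textbf{Step I.} \emph{A sequence of representations.}
The group $\Gamma=\Z^3\rtimes SL_3(\Z)$ has property (T) \cite[Example 1.7.4]{BHV}. Fix a finite generating set $S$. There is a constant $C_\Gamma$ such that, in every unitary representation, the projection $\Pi$ onto the invariant vectors satisfies
\begin{equation}\label{eq:T}
\norm{\xi-\Pi\xi}\le C_\Gamma\max_{s\in S}\norm{s\xi-\xi}.
\end{equation}
The map $\phi(v,A)=(2v,A)$ is an isomorphism of $\Gamma$ onto a subgroup of index $8$. For a representation $\varrho$ of $\Gamma$, let $\Ind\varrho$ be the representation induced from $\varrho\circ\phi^{-1}$ on this subgroup. Choose coset representatives $r_1,\dots,r_8$ and write $sr_t=r_{s\cdot t}\,\phi(w_{s,t})$. Then
\[
\Ind\varrho(s)=\sum_{t=1}^8E_{s\cdot t,\,t}\otimes\varrho(w_{s,t}),\qquad s\in S,
\]
where the $E_{a,b}$ are matrix units. Express each $w_{s,t}$ as a word in $S\cup S^{-1}$, and let $\ell\ge1$ bound the lengths of these words.

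Let $\varrho_1$ be the representation on functions on the seven characters of $\Z^3$ of order $2$, where $\Z^3$ acts by multiplication and $SL_3(\Z)$ by permutation. Put $\varrho_{m+1}=\Ind\varrho_m$. On $\Z^3$, the operation $\Ind$ replaces a character by its eight square roots. So the restriction of $\varrho_m$ to $\Z^3$ is the sum of the characters of order $2^m$, each occurring once. The group $SL_3(\Z)$ permutes them transitively, so $\varrho_m$ is irreducible. The $\varrho_m$ have different dimensions, so they are pairwise inequivalent.

\medskip\noindent\textbf{Step II.} \emph{A contraction.}
Put $n=32|S|\ell^2$. Given unitaries $u=(u_s)_{s\in S}$ in a tracial space $N_0$, define
\[
\Psi(u)_s=\varrho_1(s)\oplus\sum_{t}E_{s\cdot t,\,t}\otimes w_{s,t}(u)\ \in\ M_7(\C)\oplus M_8(N_0),
\]
where the summands have weights $1-8/n$ and $8/n$. The $u_s$ need not satisfy any relation of $\Gamma$. We treat non-self-adjoint variables through their real and imaginary parts. Since $\norm{w_{s,t}(u)-w_{s,t}(u')}_2\le\ell\norm{u-u'}_2$, we get $\norm{\Psi(u)-\Psi(u')}_2^2\le8|S|\ell^2n^{-1}\norm{u-u'}_2^2$. Therefore
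\begin{equation}\label{eq:contract}
\W_2(\Psi(u),\Psi(u'))\le\tfrac12\W_2(u,u').
\end{equation}
Let $u^\infty_s=\bigoplus_{m\ge1}\varrho_m(s)$, with weights $(1-8/n)(8/n)^{m-1}$. Then $\Psi(u^\infty)$ has the distribution of $u^\infty$. The triangle inequality and \eqref{eq:contract} give
\begin{equation}\label{eq:fixed}
\W_2(u,u^\infty)\le2\,\W_2(u,\Psi(u)).
\end{equation}

\medskip\noindent\textbf{Step III.} \emph{The equations.}
The unknowns are $e_{ab}$ for $a,b\le7$, $f_{ab}$ for $a,b\le8$, $c_1,\dots,c_n$, and $u_s$ for $s\in S$. Write $f=f_{11}$. We require:
\begin{enumerate}
\item[(E1)] the $e_{ab}$ and $f_{ab}$ are matrix units of $M_7(\C)\oplus M_8(\C)$ whose diagonal sums to $1$;
\item[(E2)] $c_i=c_if$, \ $c_i^*c_j=\delta_{ij}f$, \ and $\sum_ic_ic_i^*=1$;
\item[(E3)] $u_s=fu_sf$ \ and \ $u_s^*u_s=u_su_s^*=f$;
\item[(E4)] $\sum_ic_iu_sc_i^*=\sum_{a,b}\varrho_1(s)_{ab}\,e_{ab}+\sum_tf_{s\cdot t,\,1}\,w_{s,t}(u)\,f_{1,t}$.
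\end{enumerate}
Denote the two sides of (E4) by $\alpha_s$ and $\beta_s$. Suppose that (E1)--(E3) hold in $(N,\tau)$. Then $\tau(f)=1/n$, and $u$ is a tuple of unitaries in the tracial space $(fNf,n\tau)$. The tuple $\alpha$ has the distribution of $u$, and $\beta$ has the distribution of $\Psi(u)$.

There is a solution in $\Rc$. Choose $e_{ab}$, $f_{ab}$ and $c_i$ satisfying (E1) and (E2), and choose $u$ in $f\Rc f$ with the distribution of $u^\infty$. By (F2), there is a unitary $U$ with $U\alpha U^*=\beta$. Replace $c_i$ by $Uc_i$.

\medskip\noindent\textbf{Step IV.} \emph{All solutions have the same distribution and generate $\Rc$.}
Take any solution, and let $M$ be the von Neumann algebra it generates. By \eqref{eq:fixed}, $u$ has the distribution of $u^\infty$. Consider
\[
A=W^*(e_{ab},f_{ab},u_s)\cong M_7(\C)\oplus M_8(W^*(u)).
\]
This algebra, with its trace and its generators, is the same for all solutions. It is a direct sum of matrix algebras, in which $\beta$ acts as $\varrho_1,\varrho_2,\dots$. Let $z_1,z_2,\dots$ be the corresponding central projections. By Step I, $\beta$ generates $A$. So $\beta_s\mapsto u_s$ extends to a normal $*$-homomorphism $\psi\colon A\to fAf$, which is also the same for all solutions. It satisfies $\psi(z_m)=fz_{m+1}$. Equations (E2) and (E4) give, for $b\in A$,
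\begin{equation}\label{eq:psi}
b=\sum_ic_i\psi(b)c_i^*,\qquad bc_i=c_i\psi(b),\qquad z_mc_i=c_iz_{m+1},\qquad c_iz_1=0 .
\end{equation}

For a word $I=(i_1,\dots,i_k)$ put $c_I=c_{i_1}\cdots c_{i_k}$. By (E2) and \eqref{eq:psi}, every monomial in the unknowns and their adjoints reduces to the form $c_Ibc_J^*$ with $b\in A$, by rules that do not depend on the solution. If $|I|\ne|J|$, then $z_mc_Ibc_J^*z_m=0$ for all $m$, so the trace is zero. If $|I|=|J|=k$, the trace is $\tau(c_J^*c_Ib)=\delta_{IJ}\,\tau(\psi^k(1)b)$. Thus the distribution is unique.

If $z$ is a non-zero central projection of $M$, the generators of $Mz$ form another solution. So $\tau(z\,\cdot)/\tau(z)=\tau$ on $M$, and $z=1$. Hence $M$ is a factor, and it is infinite-dimensional because it contains $A$. Let $B_m$ be the span of the $c_Ibc_J^*$ with $b\in Az_m$. The operators $c_Iz_m$ have mutually orthogonal ranges and vanish for $|I|\ge m$, so $B_m$ is a finite-dimensional $*$-algebra. By the first identity in \eqref{eq:psi}, $B_m\subset B_{m+1}$. The union is weakly dense because $\sum_mz_m=1$. Therefore $M\cong\Rc$.

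\medskip\noindent\textbf{Step V.} \emph{Approximate solutions.}
Suppose that elements of norm at most $L'$ in $(N,\tau)$ satisfy (E1)--(E4) within $\delta$. We find an exact solution within $O(\delta)$ in a larger space. By Step IV, this proves (S2). We may assume that $\delta$ is small and, by (F1), that $N$ is a II$_1$ factor.

Make (E1) exact by Lemma \ref{lem:round}(b). Apply Lemma \ref{lem:round}(a) in $M_n(N)$ to the row $(c_1f,\dots,c_nf)$. It shows that $n\tau(f)=1+O(\delta^2)$, so we can arrange that $\tau(f)=1/n$. Lemma \ref{lem:round}(a) then makes (E2) and (E3) exact. All these changes are $O(\delta)$, so we still have $\norm{\alpha-\beta}_2=O(\delta)$.

By \eqref{eq:fixed}, $\W_2(u,u^\infty)=O(\delta)$. By (F1), $fNf$ lies in a II$_1$ factor $N_0$ that contains a copy of $u^\infty$ within $O(\delta)$ of $u$. The $c_i$ identify $N$ with $M_n(fNf)$. Replace $N$ by $M_n(N_0)$, whose corner at $f$ is $N_0$, and replace $u$ by that copy. Now $\alpha$ and $\beta$ define representations of $\Gamma$ with the same distribution, and they are within $O(\delta)$ on $S$.

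Apply \eqref{eq:T} to the vector $1$ in the representation $\xi\mapsto\beta(\gamma)\xi\alpha(\gamma)^*$ on $L^2(N)$. The vector $y=\Pi1$ lies in the closed convex hull of the orbit of $1$, so it belongs to the unit ball of $N$. It satisfies $y\alpha=\beta y$ and $\norm{y-1}_2=O(\delta)$. By (F2), there is also a unitary $U$ with $U\alpha=\beta U$. Then $U^*y$ lies in the finite von Neumann algebra $\alpha(\Gamma)'\cap N$, so $U^*y=v|y|$ for a unitary $v$ of that algebra. The unitary $V=Uv$ satisfies $V\alpha V^*=\beta$, and
\[
\norm{V-y}_2=\norm{1-|y|}_2\le\norm{1-y^*y}_2=O(\delta).
\]
Replacing $c_i$ by $Vc_i$ gives an exact solution at a cost $O(\delta)$.

Finally, every unknown $b$ is a partial isometry, so $1-b^*b$ and $1-bb^*$ are their own squares. Since $2(\operatorname{Re}b)^2+2(\operatorname{Im}b)^2=b^*b+bb^*$, condition (S1) holds. \qed

\begin{Lemma}\label{lem:perm}
Stability of a tuple depends only on the unital $*$-algebra $\Ac$ it generates, with its trace. If $\Ac$ is stable, so is $M_k(\Ac)$. In particular, $M_k(\C)$ is stable.
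\end{Lemma}

\begin{proof}
Call $b$ \emph{bounded} if $t-b^*b$ is a sum of hermitian squares in $\Ac$ for some $t>0$. Bounded elements form an algebra, by the parallelogram law and the identity $st-(ab)^*ab=s(t-b^*b)+b^*(s-a^*a)b$. So (S1) says that every element is bounded. This does not depend on the generators, and it passes to $M_k(\Ac)$.

If $x'=F(x)$ and $x=G(x')$ for self-adjoint polynomials $F,G$, then by (F3) the polynomials $P\circ G$ and $X-F\circ G$ give (S2) for $x'$. For $M_k(\Ac)$, use the generators $x\otimes1$ and the matrix units. Impose $\mathcal P$, the matrix unit relations, and commutation between the two families. In an approximate solution, make the matrix units exact by Lemma \ref{lem:round}(b), so that the ambient factor is $M_k(N_0)$. The conditional expectation onto $N_0$ moves the other variables by $O(\delta)$. Apply (S2) in $N_0$ and amplify the coupling.
\end{proof}

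\section{Proof of Theorem \ref{thm:transfer}}\label{sec:transfer}

The next lemma reduces the comparison of infinitely divisible distributions to polynomial equations for the jumps. It does not assume (S2), and we use it again in Section \ref{sec:log}.

\begin{Lemma}\label{lem:reduce}
Let $x=\bigoplus_jx^{(j)}$ be as in Theorem \ref{thm:transfer}, but assume only (S1) for the $x^{(j)}$. Let $\nu=g_\Sigma\boxplus\pi_x\boxplus\delta_a$, and let $\mathcal P_j$ be finite sets of polynomials vanishing at $x^{(j)}$. There are $K$, $L$ and $\delta_0>0$ with the following property. If $\mu\in\ID_d$ and $\Ec_K(\mu,\nu)\le\delta^2\le\delta_0^2$, then there are tuples $y^{(j)}$ of norm at most $2L$ such that:
\begin{enumerate}[(a)]
\item $\norm{P(y^{(j)})}_2=O(\delta)$ for $P\in\mathcal P_j$;
\item the moments of $y^{(j)}$ and $x^{(j)}$ of order one and two differ by $O(\delta)$;
\item $\W_2\big(\mu,\ g_\Sigma\boxplus\pi_{\lambda_1,y^{(1)}}\boxplus\dots\boxplus\pi_{\lambda_m,y^{(m)}}\boxplus\delta_a\big)=O(\delta)$.
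\end{enumerate}
The implied constants do not depend on $\mu$.
\end{Lemma}

\begin{proof}
Let $(a',\Sigma',z)$ be a L\'evy triple of $\mu$. Let $p_j$ be the polynomial giving the unit of $M_j$. Replacing it by $(p_j^*p_j)^2$, we may assume that it is self-adjoint with no terms of degree below four. Put $p=\sum_jp_j$.

Call a polynomial $P$ \emph{null} if it has no constant term, $P(x)=0$, and its vector $v$ of linear coefficients satisfies $\Sigma v=0$. Then $\kappa_\nu(P^*P)=0$, and \eqref{eq:LK} gives
\begin{equation}\label{eq:null}
\langle\Sigma'v,v\rangle+\norm{P(z)}_2^2=\kappa_\mu(P^*P)=O(\delta^2).
\end{equation}
We use only finitely many polynomials, none depending on $\mu$. Let $K$ be twice their largest degree. Note that $\norm z_2=O(1)$.

\medskip\noindent\textbf{Step I.} \emph{Removing the large jumps.}
Let $\chi=1_{(1/2,\infty)}$. For real $t$,
\begin{equation}\label{eq:chi}
|t-\chi(t)|\le2|t^2-t|,\qquad|3t^2-2t^3-\chi(t)|\le8(t^2-t)^2 .
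\end{equation}
By (S1) and the assumption on the units, there are $L$ and polynomials $Q_k$ without constant term such that $\sum_iX_i^2+\sum_kQ_k^*Q_k-L^2p$ is null. The polynomial $p^2-p$ is also null, so $p(z)$ is within $O(\delta)$ of a projection. Hence $z_i^2\le L^2+D$ with $\norm D_2=O(\delta)$. Compressing by $r_i=1_{(2L,\infty)}(|z_i|)$ gives $\frac34r_iz_i^2\le r_iDr_i$. Therefore $\Tr r_i=O(\delta^2)$ and $\norm{r_iz_i}_2=O(\delta)$.

Put $\bar z_i=(1-r_i)z_i$. For each polynomial $P$, the operator $P(\bar z)$ has norm $O(1)$, and $P(z)-P(\bar z)$ has rank $O(\delta^2)$. Splitting along the support of this difference, we obtain
\begin{equation}\label{eq:nullbar}
\norm{P(\bar z)}_2=O(\delta)\qquad\text{if $P$ is null.}
\end{equation}
If $P$ has only terms of degree at least three, then $\Tr P(z)=\Tr P(x)+O(\delta^2)$. Moreover, $\norm{P(z)}_2$ and $\norm{P(\bar z)}_2$ are $O(1)$. The Cauchy--Schwarz inequality on the same support gives
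\begin{equation}\label{eq:trbar}
\Tr P(\bar z)=\Tr P(x)+O(\delta).
\end{equation}
For the masses we need a smaller error. By (F4) and the second inequality in \eqref{eq:chi},
\begin{equation}\label{eq:mass}
\Tr\chi(p_j(\bar z))=\Tr\chi(p_j(z))+O(\delta^2)=\Tr\big(3p_j(z)^2-2p_j(z)^3\big)+O(\delta^2)=\lambda_j+O(\delta^2).
\end{equation}

\medskip\noindent\textbf{Step II.} \emph{Splitting the remaining jumps.}
Let $h=\sum_jjp_j$. The polynomial $\prod_{j=0}^m(h-j)$ is null. So rounding $h(\bar z)$ to the nearest point of $\{0,\dots,m\}$ moves it by $O(\delta)$. Let $q_0,\dots,q_m$ be the spectral projections of the rounded operator. By Lagrange interpolation and \eqref{eq:nullbar}, $q_j$ is within $O(\delta)$ of $p_j(\bar z)$ for $j\ge1$. It is then also within $O(\delta)$ of $\chi(p_j(\bar z))$. By (F4) and \eqref{eq:mass}, $\Tr q_j=\lambda_j+O(\delta^2)$.

The commutators $[p_j,X_i]$ are null. So $\bar z$ is within $O(\delta)$ of $\bigoplus_{j=0}^my^{(j)}$, where $y^{(j)}=q_j\bar zq_j$. For $j\ge1$, regard $y^{(j)}$ as a tuple in the corner at $q_j$, with the normalized trace. Part (a) follows because $p_jP$ is null for $P\in\mathcal P_j$. Part (b) follows from \eqref{eq:trbar} for $p_jX_i$ and $p_jX_iX_k$. By Lemma \ref{lem:poisson}, part (c) holds with $\rho=g_{\Sigma'}\boxplus\pi_{y^{(0)}}$ in place of $g_\Sigma$.

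\medskip\noindent\textbf{Step III.} \emph{The semicircular part.}
It remains to show that $\W_2(\rho,g_\Sigma)=O(\delta)$. Comparing second cumulants and using (b), we see that $\rho$ has covariance $\Sigma+O(\delta)$. The polynomials $(1-p)X_i^2$ are null, so $\Tr((y_i^{(0)})^4)=O(\delta^2)$. If $v\in\ker\Sigma$, then $(1-p)\sum_iv_iX_i$ is null. By \eqref{eq:null} and \eqref{eq:nullbar}, the variance of $\rho$ in the direction $v$ is $O(\delta^2)$.

After an orthogonal change of coordinates, $\Sigma=\Sigma_0\oplus0$ with $\Sigma_0$ invertible. Replacing the coordinates in $\ker\Sigma$ by zero costs $O(\delta)$. The others have covariance $\Sigma_1=\Sigma_0+O(\delta)$, which is uniformly invertible when $\delta_0$ is small. Multiply them by $\Sigma_1^{-1/2}$ and apply Lemma \ref{lem:fourth}. This shows that they are at distance $O(\delta)$ from $g_{\Sigma_1}$. Since $\Sigma_1^{1/2}-\Sigma_0^{1/2}=O(\delta)$, they are also at distance $O(\delta)$ from $g_{\Sigma_0}$.
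\end{proof}

To prove Theorem \ref{thm:transfer}, take for $\mathcal P_j$ the polynomials in (S2), and put $\delta=\Ec_K(\mu,\nu)^{1/2}$. If $\delta\le\delta_0$, then $\W_2(y^{(j)},x^{(j)})=O(\delta)$ by (a). Part (c) and Lemma \ref{lem:poisson} give \eqref{eq:main}. If $\delta_0<\delta\le1$, the second moments of $\mu$ are bounded, and hence so is $\W_2(\mu,\nu)$.

If the jumps generate a finite-dimensional algebra, their polynomials without constant term form a direct sum of matrix algebras. The hypotheses then hold by Lemma \ref{lem:perm}. \qed

\begin{Remark}\label{rem:sharp}
Let $Y$ have distribution $\nu\in\ID_d$. Let $Z$ be free Poisson of rate $\varepsilon\le1/4$ and free from $Y$. Add $4(2\norm{Y_1}+1)Z$ to $Y_1$, and call the resulting distribution $\mu$. Then $\Ec_K(\mu,\nu)=O(\varepsilon)$. Since $Z\ge1/4$ on a projection of trace $\varepsilon$, the new coordinate has mass at least $\varepsilon$ in $[\norm{Y_1}+1,\infty)$. So $\W_2(\mu,\nu)\ge\varepsilon^{1/2}$.
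\end{Remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\begin{Lemma}\label{lem:center}
If $\nu$ is determined within $\ID_d$ by its cumulants of order at most $K$, then its L\'evy algebra has a finite-dimensional center.
\end{Lemma}

\begin{proof}
Otherwise there is a central self-adjoint $z\ne0$ with $\norm z\le1/2$ and $\Tr(zw(x))=0$ for $2\le\deg w\le K$. The trace $\Tr((1+z)\,\cdot)$ gives an element of $\ID_d$ with the same cumulants up to order $K$. Some higher cumulant differs, because $\mathfrak A^2$ is dense in $L^2(\mathcal M)$.
\end{proof}

\noindent\textbf{Step I.} \emph{Part (a).}
Let $\Ac$ be the stable algebra from Theorem \ref{thm:R}. A tuple generating a hyperfinite algebra is a $\W_2$-limit of matrix tuples $(b_1,\dots,b_d)$ in $M_k(\C)$, where $k$ can be as large as we wish. After a small perturbation and a change of basis, $b_1$ is diagonal with distinct non-zero eigenvalues, and all entries $(b_2)_{j,j+1}$ are non-zero. Choose self-adjoint generators $a_1,\dots,a_k$ of $\Ac$. Put $x_2=b_2+\varepsilon\operatorname{diag}(a_1,\dots,a_k)$ and $x_i=b_i$ for $i\ne2$.

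Polynomials in $x_1$ without constant term give the diagonal matrix units, and hence $1$. Compressions of $x_2$ give the other matrix units and the $a_j$. So $x$ generates $M_k(\Ac)$, whose weak closure is $M_k(\Rc)\cong\Rc$. Lemma \ref{lem:perm} and Theorem \ref{thm:transfer} apply, for every $\varepsilon>0$.

\medskip\noindent\textbf{Step II.} \emph{Part (b).}
Assume (ii). Let $x$ consist of $1$, the minimal central projections, and a stable generating tuple of each summand, extended by zero. Its component in each summand is stable by Lemma \ref{lem:perm}. Theorem \ref{thm:transfer} gives (i).

Assume (i). By Lemma \ref{lem:center}, $M$ is a finite sum of factors. Choose uniformly bounded matrix tuples $y^{[k]}$, with first entry $1$, that converge to $x$ in moments. The cumulants of $\nu_{y^{[k]}}$ converge to those of $\nu_x$, so $\W_2(\nu_{y^{[k]}},\nu_x)\to0$. By Lemma \ref{lem:recover}, $x^\flat$ is a $\W_2$-limit of finite-dimensional tuples. Theorem \ref{thm:GJNS} shows that $M\oplus\C$ is hyperfinite. Hence each factor in $M$ is a matrix algebra or $\Rc$. \qed

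\begin{Example}\label{ex:arcsine}
The algebra $M_2(\Ac)$ contains the unitary
\[
U=\begin{pmatrix}c_1&\sum_{i<n}c_{i+1}c_i^*\\ 1-f&c_n^*\end{pmatrix}.
\]
The projections $p_h=\psi^h(1)-\psi^{h+1}(1)$, $h\ge0$, sum to $1$ and satisfy $p_hc_i=c_ip_{h+1}$. The ranges of the $c_Ip_h$ with $|I|\le h$ split $p_0+\dots+p_h$ into equal pieces, indexed by the vertices of the $n$-ary tree of height $h$. Read the two matrix coordinates as ``going down'' and ``going up''. Then $U$ moves each piece to the next one in the depth-first tour of this tree, except at the final step. So $|\tau(U^k)|\le k\tau(p_h)+n^{-h-1}$ for $k\ge1$. Letting $h\to\infty$ shows that $U$ is a Haar unitary.

Take $1$ and $U+U^*$ among the generators of $M_2(\Ac)$. Theorem \ref{thm:transfer} then gives a target that satisfies \eqref{eq:main} and has a coordinate with arcsine jumps.
\end{Example}

\section{Proof of Theorem \ref{thm:log}}\label{sec:log}

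Let $F$ be the distribution function of $\eta$, and let $G=\{(t,s):0\le t\le1,\ F(t-)\le s\le F(t)\}$. This is a path of length at most $2$ in $\R^2=\C$. We first make an orbit of a fixed polynomial map follow $G$.

\medskip\noindent\textbf{Step I.} \emph{The orbit.}
Let $\gamma\colon[0,\infty)\to G$ run back and forth along $G$ at unit speed. Define $r_n=(h_n,\theta_n,\zeta_n)\in\R\times\C\times\C$ by $r_1=(1/100,e^{2\pi i\alpha},\gamma(0))$ and
\[
r_{n+1}=\Phi(r_n)=(h_n-h_n^2,\ \theta_n^{64},\ \zeta_n+4h_n\theta_n).
\]
Then $h_n\asymp1/n$. Put $\sigma_n=\sum_{j<n}h_j$ and $D_n=(\zeta_n-\gamma(\sigma_n))/h_n$, so that $|D_{n+1}|\le(|D_n+4\theta_n|+1)/0.99$.

We choose $\alpha$ in nested closed intervals $I_n$ of length $64^{1-n}$. As $\alpha$ runs over $I_n$, the point $\theta_n$ goes once around the circle, while $D_n$ varies by at most $8\pi\sum_{l\ge1}32^{-l}<1$. Split $I_n$ into $64$ equal parts. Let $I_{n+1}$ be a part on which $\theta_n$ attains the direction that $-D_n$ has at the midpoint of $I_n$, or any part if that value is zero. For $\alpha\in\bigcap_nI_n$, the angle between $\theta_n$ and $-D_n$ is at most $\pi/4$ whenever $|D_n|\ge8$. In that case $|D_n+4\theta_n|\le|D_n|-2$. By induction, $|D_n|\le14$ for all $n$.

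Put $t_n=\operatorname{Re}\zeta_n+14h_n$ and $s_n=\operatorname{Im}\zeta_n-14h_n$. Then $F(t_n)\ge s_n$. For a small absolute $c>0$ and large $N$, the time $\sigma_n$ increases by more than $4$ over $cN\le n\le N$, in steps of size $O(1/N)$. Hence
\begin{equation}\label{eq:cover}
\text{every point of $G$ is at distance $O(1/N)$ from some $(t_n,s_n)$ with $n\le N$.}
\end{equation}

\medskip\noindent\textbf{Step II.} \emph{The tuple.}
We use self-adjoint variables $\xi,e,k,q,b_0,\dots,b_3$, a self-adjoint $5$-tuple $r$, and general variables $c_1,c_2,v$. Fix a non-commutative lift of $\Phi\colon\R^5\to\R^5$. Let $t$ and $s$ be the linear functions of $r$ that define $t_n$ and $s_n$. The equations are
\begin{gather}
c_i^*c_i=1-e,\qquad c_1c_1^*+c_2c_2^*=1,\qquad c_i\xi=\xi c_i,\label{eq:R1}\\
ek=e,\qquad kc_i=2c_ik,\qquad k\xi=\xi k,\qquad kv=vk,\qquad k^2+b_0^2=1,\label{eq:R2}\\
er=r_1e,\qquad c_1r=\Phi(r)c_1,\label{eq:R3}\\
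(t-\xi)q=b_1^2,\qquad1-q=b_2^2,\qquad q-s=b_3^2+v^*v-vv^*.\label{eq:R4}
\end{gather}

We solve them in $\Rc\otimes\Rc\cong\Rc$. In the first factor, take orthogonal projections $e_n$ of trace $2^{-n}$, and put $e=e_1$. Take $c_1,c_2$ as in \eqref{eq:R1} with $c_ie_{n+1}=e_nc_i$. Put $k=\sum_n2^{1-n}e_n$ and $r=\sum_nr_ne_n$. In the second factor, take $\xi$ of law $\eta$, and let $q_n=1_{(-\infty,t_n]}(\xi)$.

There are contractions $v_n$ in the second factor with $v_n^*v_n-v_nv_n^*=q_n-F(t_n)$. Indeed, for $a=F(t_n)$, fractional parts satisfy $\{u-a\}-\{u\}=1_{[0,a)}(u)-a$ on $\R/\Z$. The two functions on the left are unitarily conjugate in the crossed product by the rotation, which embeds in $\Rc$. So their difference has the form $w^*w-ww^*$ with $\norm w\le1$. Finally, projections of equal trace in $\Rc$ are conjugate.

Put $q=\sum_ne_n\otimes q_n$ and $v=\sum_ne_n\otimes v_n$. The $b_j$ are then square roots of positive operators; for $b_3$ this uses $F(t_n)\ge s_n$. Let $x$ consist of $1$, $\xi$, the real and imaginary parts of the other variables, and one more entry that makes $\sum_ix_i^2$ a scalar. Then (S1) holds. The number of entries and the degrees of the equations do not depend on $\eta$.

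\medskip\noindent\textbf{Step III.} \emph{The upper bound.}
Put $\delta=\Ec_K(\mu,\nu)^{1/2}$. We may assume that $\delta$ is small; if it is zero, use any small $\delta>0$ and let $\delta\to0$. Apply Lemma \ref{lem:reduce} to \eqref{eq:R1}--\eqref{eq:R4} and $X_1=1$. We obtain a bounded tuple that satisfies these equations within $O(\delta)$. We use the same letters for its entries, and write $\tilde F$ for the distribution function of its entry $\xi$. By the last equation in \eqref{eq:R2}, truncating $k$ to $[-1,1]$ costs $O(\delta)$, so assume $\norm k\le1$.

Fix a large $N$ and let $n\le N$. The symbols $\approx$ and $\lesssim$ allow an error $C^N\delta$, measured in $\norm\cdot_2$ for operators. Let $\varphi$ be the tent function on $[3/4,5/4]$ with $\varphi(1)=1$, and put $E_n=\varphi(2^{n-1}k)^2$. By (F3) and \eqref{eq:R2}, we have $c_iE_1\approx0$, $c_iE_{n+1}\approx E_nc_i$, $eE_1\approx e$ and $eE_{n+1}\approx0$. Hence $E_1\approx e$ and $E_{n+1}\approx c_i^*E_nc_i$.

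Let $H$ be a function with supremum and Lipschitz constant $O(N^2)$. By \eqref{eq:R1} and traciality, $2\tau((1-e)H(\xi))\approx\tau(H(\xi))$ and $2\tau(E_{n+1}H(\xi))\approx\tau(E_nH(\xi))$. By \eqref{eq:R3}, $E_{n+1}r\approx c_1^*E_n\Phi(r)c_1$. Induction, which multiplies the error by a constant at each step, gives
\begin{equation}\label{eq:ind}
\tau(E_nH(\xi))\approx2^{-n}\tau(H(\xi)),\qquad E_nr\approx r_nE_n .
\end{equation}
By (F3), we also have $E_nH(\xi)\approx H(\xi)E_n\approx E_n^{1/2}H(\xi)E_n^{1/2}$, and the last operator is positive when $H\ge0$.

Now let $H$ equal $1$ up to $t_n+1/N$, vanish from $t_n+2/N$ on, and be linear in between. Write $1-H(u)=H_1(u)(u-t_n)$, where $H_1\ge0$ has supremum and Lipschitz constant $O(N^2)$. The three equations in \eqref{eq:R4} give, in order,
\begin{gather*}
\tau\big(E_n(1-H(\xi))q\big)\approx-\tau(E_nH_1(\xi)b_1^2)\lesssim0,\\
\tau(E_nH(\xi)q)\lesssim\tau(E_nH(\xi)),\qquad 2^{-n}s_n\lesssim\tau(E_nq).
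\end{gather*}
The last estimate uses $E_nv\approx vE_n$. Combining them with \eqref{eq:ind}, we get $s_n\lesssim\tau(H(\xi))\le\tilde F(t_n+2/N)$.

Choose $N=\lfloor c\log(1/\delta)\rfloor$, with $c$ so small that $C^N\delta\le1/N$. By \eqref{eq:cover}, $\tilde F(u+C/N)\ge F(u)-C/N$ for all $u$. Both laws live on a fixed bounded interval, so $\int(F-\tilde F)_+=O(1/N)$. Their means differ by $O(\delta)$ by Lemma \ref{lem:reduce}(b). Hence their $\W_1$ distance, which is $\int|F-\tilde F|$, is $O(1/N)$. Part (a) of the theorem follows from Lemmas \ref{lem:reduce}(c) and \ref{lem:poisson}.

\medskip\noindent\textbf{Step IV.} \emph{The lower bound.}
Fix integers $d,K,L$. Let $\mathcal F$ be the set of $\eta$ for which some $d$-tuple $x$, with $x_1=1$, $x_2$ of law $\eta$ and $\norm x\le L$, satisfies $\W_1(\mu',\nu_x')\le L\,\omega(\Ec_K(\mu,\nu_x))$ whenever $\mu\in\ID_d$ and $\Ec_K(\mu,\nu_x)\le1/2$.

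The cumulants of these $\nu_x$ up to order $K$ lie in a bounded subset of some $\R^D$. Cut this set into $O(\varepsilon^{-D})$ cells of $\Ec_K$-diameter at most $\varepsilon$. By Lemma \ref{lem:recover} for pairs, two laws $\eta$ from the same cell are at $\W_1$ distance $O(\omega(\varepsilon))$. Take $\varepsilon=e^{-cN}$. For every $c>0$ and all large $N$, the set $\mathcal F$ is then covered by $O(e^{cDN})$ sets of diameter at most $c/N$.

On the other hand, for $\beta\in\{0,1\}^N$ put $\eta_\beta=N^{-1}\sum_{j=1}^N\delta_{(j-\beta_j/2)/N}$. By the Gilbert--Varshamov bound, there are at least $e^{N/8}$ words $\beta$ that differ pairwise in at least $N/4$ places. For any $\eta_0$ and $0<\rho<1$, the corresponding measures $(1-\rho)\eta_0+\rho\eta_\beta$ lie at distance at most $\rho$ from $\eta_0$ and are $\rho/(8N)$-separated. Taking $c$ small shows that $\mathcal F$ is nowhere dense in the compact space of probability measures on $[0,1]$. By Baire's theorem, some $\eta$ lies in none of the countably many sets $\mathcal F$. This proves part (b). \qed

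\end{document}
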